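# Inequality-averse policy learning via conditional linear programs: minimax rates and selective de-biasing

Claude

*Autonomous unpublished manuscript*

## Abstract

For a planner who is averse to inequality in individuals' expected utilities, the value of a randomized treatment rule is only partially identified. Its worst case is an average of conditional linear programs. Ben-Michael (2025) maximizes a de-biased estimate of this average and, for Lipschitz objectives, obtains excess regret of order $\sqrt{\nu/n}+\epsilon^{1+\alpha}+\epsilon\zeta$. Here $\nu$ is the log-cardinality of the policy class, $\epsilon$ and $\zeta$ are the uniform errors of the outcome and propensity models, and $\alpha$ is a margin parameter.

We determine how far this rate can be improved for power-law utility with exponent $\lambda<1$, two treatments, and at least three outcome levels. Under a stronger margin condition, and for $\epsilon\ge\sqrt{\nu/n}$, the minimax excess regret for the hardest policy class and first stage has order
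$$\epsilon^{r+\alpha}+\epsilon^{2\vartheta}(\nu/n)^{1-\vartheta}+\epsilon^2\zeta^2,$$
up to a logarithm when $r+\alpha=2$. Here $\vartheta=(2-r)/\alpha$ if $r+\alpha>2$, and $\vartheta=1$ otherwise. The maximin criterion has $r=1$. The minimax regret criterion, with outcomes that are not nearly constant, has $r=2$ if all utilities are positive and $r=2/(2-\lambda)$ if the lowest utility is zero. Zero utility is covered only for $\lambda>0$.

The rate is attained by a fair coin flip between two policies, chosen after de-biasing only the programs that are far from degeneracy. In an explicit regime, de-biasing every program and de-biasing none are both polynomially worse.

## 1 Introduction

A lottery for a treatment gives each individual a mixture of two potential utilities. A planner who cares how these mixtures are distributed needs the joint distribution of the potential outcomes, which even an experiment does not reveal. Ben-Michael (2025) handles this problem with conditional linear programs (LPs). For each covariate value and treatment probability, an LP finds the least favorable joint distribution. A policy is then learned by maximizing a de-biased estimate of the average LP value.

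Theorem 4 of that paper bounds the excess regret by the error in estimating policy values. For a class of at most $e^\nu$ policies, the bound has order
$$\sqrt{\nu/n}+\epsilon^{1+\alpha}+\epsilon\zeta. \tag{1}$$
The three terms come from sampling, from selecting the wrong LP basis, and from the product of nuisance errors.

This paper finds the minimax rate for the inequality-averse criteria that motivate (1). The rate depends on an exponent $r\in[1,2]$, which describes how the gain from mixing two actions behaves as the LP approaches degeneracy (Section 2). For power-law utility with exponent $\lambda<1$, it takes the following values.

| Problem | Criterion | Lowest utility | $r$ |
|---|---|---|---|
| (M) | maximin value | positive, or zero with $\lambda>0$ | $1$ |
| (R+) | minimax regret | positive | $2$ |
| (R0) | minimax regret | zero, with $\lambda>0$ | $2/(2-\lambda)$ |

We give a learner for general conditional LPs with such an exponent (Section 3). Near degeneracy, the noise in the bias correction can cost more than the bias it removes, so the learner applies the correction only away from degeneracy. The resulting rate contains a geometric mean of $\epsilon^2$ and $\nu/n$. A data-driven version loses only logarithmic factors.

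We then prove matching lower bounds in all three problems (Section 4). They hold for every fixed vector of at least three distinct utilities, and for learners that may return any policy. We also show that the fully de-biased learner can be polynomially suboptimal on a convex policy class.

These results have several restrictions. We assume $\epsilon\ge\sqrt{\nu/n}$, and the lower bounds are worst-case over policy classes and first stages. Our margin condition is stronger than the one behind (1). The regret problems exclude nearly constant outcomes. A logarithmic gap remains when $r+\alpha=2$ and $r<2$.

**Related literature.** The closest work is Ben-Michael (2025). Related orthogonal policy learners under partial identification appear in D'Adamo (2023), Ben-Michael et al. (2024), and Zhang et al. (2026). Khandamiryan and Semenova (2026) and Whitehouse et al. (2026) study inference on averaged non-smooth values. For point-identified rank-dependent and risk-averse criteria, Kitagawa and Tetenov (2021) and Burgh and Melo (2026) obtain square-root minimax rates.

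A second strand obtains fast rates from margin conditions (Audibert and Tsybakov, 2007; Kitagawa and Tetenov, 2018; Hu et al., 2022) or from curvature (Foster and Syrgkanis, 2023; Kitagawa et al., 2025). In our problem the objective is not differentiable in the nuisance function. Its curvature can also deteriorate where differentiability fails. The interaction of these two features determines the rate.

Several of our tools are known. Mixing two candidates to obtain a fast rate is due to Audibert (2007), and our two-step rule is a form of greedy Q-aggregation (Dai et al., 2012). Wang et al. (2017) drop a doubly robust correction when importance weights are large. Our weights are bounded, and the geometry of the LP decides when to drop it. The data-driven rule follows the idea of Lepski (1990). Treating the first stage as a black box, and the random-sign mixtures in the lower bounds, follow Balakrishnan et al. (2023) and Jin and Syrgkanis (2025).

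## 2 Policy values defined by conditional linear programs

### 2.1 Conditional linear programs

Let $A$ be a known matrix whose row space contains the constant vector. Let $\mathcal Q$ be the image under $A$ of the probability simplex. For $b\in\mathcal Q$ and an action $d\in[0,1]$, define
$$\theta(b,d)=\min\{\langle c(d),p\rangle: Ap=b,\ p\ge0\},$$
where each $c_k$ is known, continuous, and concave. Norms are Euclidean. Balls and gradients in $b$ are taken within the affine hull of $\mathcal Q$.

The constraint vector $b(X)$ is an unknown function of covariates $X$. A policy $\pi:\mathcal X\to[0,1]$ has worst-case value $\theta_L(\pi)=\mathbb E\,\theta(b(X),\pi(X))$. The *excess regret* of a learner $\hat\pi$ relative to a class $\Pi$ is
$$\mathrm{Reg}(\hat\pi)=\max_{\pi\in\Pi}\theta_L(\pi)-\mathbb E\,\theta_L(\hat\pi).$$
Unless stated otherwise, $\Pi$ is finite, with $\log|\Pi|\le\nu$ and $\nu\ge1$.

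We observe i.i.d. data $O_1,\dots,O_n$ that include the covariates, with $n\ge2$. We write $\mathbb P_n$ for the sample average. First-stage estimates come from a separate sample and are treated as fixed.

**Assumption 1 (First stage).** Both $b(x)$ and its estimate $\hat b(x)$ lie in a known closed convex set $\mathcal Q_0\subseteq\mathcal Q$. A de-biasing function $\hat\varphi(O)$ takes values parallel to $\mathcal Q$. For some $\epsilon\in(0,1]$ and $\zeta\in[0,1]$, almost surely
$$\|\hat b(X)-b(X)\|\le\epsilon,\qquad \|\hat\varphi(O)\|\le C,\qquad \|\hat b(X)+\mathbb E[\hat\varphi\mid X]-b(X)\|\le C\epsilon\zeta .$$

Define the *stability radius* $\gamma(b)$ as the largest $t\in[0,1]$ such that the closed ball of radius $t$ around $b$ lies in $\mathcal Q$, and $\theta(\cdot,d)$ is affine on this ball for every $d$. The function $\gamma$ is 1-Lipschitz.

**Assumption 2 (Margin).** For some $\alpha\ge0$ and $M\ge1$, we have $P\{\gamma(b(X))\le t\}\le(Mt)^\alpha$ for all $t>0$.

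This assumption is vacuous when $\alpha=0$. By Lemma A.1, it holds with $\alpha=1$ if $b(X)$ has a bounded density on $\mathcal Q$. For $\alpha>0$ it implies the strong optimality detection margin of Ben-Michael (2025, Assumption 10), as Lemma A.2 shows. It is stronger because it covers all actions at once, excludes exact ties, and limits the mass near the boundary of $\mathcal Q$.

For two actions $d,d'$ with midpoint $\bar d$, define the *increment* and the *mixing gain*
$$h(b)=\theta(b,\bar d)-\theta(b,d),\qquad g(b)=\theta(b,\bar d)-\tfrac12\theta(b,d)-\tfrac12\theta(b,d').$$
Concavity gives $g\ge0$. Let $\mathrm{Lip}(h)$ be the Lipschitz constant of $h$ on $\mathcal Q$.

**Assumption 3 (Curvature exponent).** For some $r\in[1,2]$, all $d,d'$, and all $b\in\mathcal Q_0$:

1. $h(b)^2\le Cg(b)$.
2. $\|\nabla h(b)\|^2\le C\gamma(b)^{r-2}g(b)$ whenever $\gamma(b)>0$.
3. $\mathrm{Lip}(h)\le Cg(b)^{1-1/r}$, with $0^0=1$.

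The gradient $\nabla h$ is a difference of optimal dual solutions, so it controls the noise in a de-biased comparison of two actions. When $r<2$, this noise can become large relative to the mixing gain as $\gamma(b)\to0$.

Constants, including those in $\lesssim$, may depend on the LP, on $\alpha$ and $M$, and on the constants in the assumptions. They do not depend on $n,\nu,\epsilon,\zeta$, the policy class, or the distribution.

### 2.2 Power-law collective utility

Let $O=(X,D,Y)$, with an unconfounded binary treatment $D$ and an outcome $Y\in\{1,\dots,L\}$, where $L\ge3$. The outcomes have utilities $0\le u_1<\dots<u_L$. The vector $b(x)=(\mu_0,\mu_1)$ consists of the two conditional outcome distributions, and $p=(p_{ij})$ ranges over their couplings.

For $\lambda<1$ let $W(u)=(u^\lambda-1)/\lambda$, with $W=\log$ when $\lambda=0$. The two criteria in Example A.2 of Ben-Michael (2025) have objectives
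$$\begin{aligned}
\text{maximin value:}\quad&c_{ij}(d)=W((1-d)u_i+du_j),\\
\text{minimax regret:}\quad&c_{ij}(d)=W((1-d)u_i+du_j)-W(\max\{u_i,u_j\}).
\end{aligned}$$
They give the problems (M), (R+), and (R0) of the introduction. When $u_1=0$ the objective is not Lipschitz in $d$, so the theorem behind (1) does not apply.

Fix $\delta_0\in(0,1/4]$. In problem (M), take $\mathcal Q_0=\mathcal Q$. In the regret problems, take
$$\mathcal Q_0=\{b\in\mathcal Q:\mu_0(j)+\mu_1(j)\le2(1-\delta_0)\text{ for all }j\},$$
so that no outcome is nearly certain under both treatments.

Let $\hat e(x)\in[\delta_0,1-\delta_0]$ estimate the propensity score with uniform error at most $\zeta$. Put $\hat e_1=\hat e$ and $\hat e_0=1-\hat e$. The weighted residuals
$$\hat\varphi_{a,j}(O)=\frac{\mathbb 1\{D=a\}}{\hat e_a(X)}\big(\mathbb 1\{Y=j\}-\hat\mu_a(j\mid X)\big)$$
satisfy the conditions on $\hat\varphi$ in Assumption 1.

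**Proposition 1.** For any constraint matrix $A$, Assumption 3 holds with $r=1$ on all of $\mathcal Q$ if every coordinate of the objective satisfies
$$\{c_k(\bar d)-c_k(d)\}^2\le C\{c_k(\bar d)-\tfrac12c_k(d)-\tfrac12c_k(d')\}. \tag{2}$$
In problems (M), (R+), and (R0), it holds with $r=1$, $r=2$, and $r=2/(2-\lambda)$, respectively.

## 3 Policy learning

### 3.1 Selective de-biasing

**The learner.** For a threshold $\tau\in[0,1]$, estimate the value of a policy by
$$\hat\theta^\tau(\pi)=\mathbb P_n\Big[\theta(\hat b(X),\pi(X))+\mathbb 1\{\gamma(\hat b(X))>\tau\}\,\big\langle\nabla\theta(\hat b(X),\pi(X)),\hat\varphi(O)\big\rangle\Big].$$
Any optimal dual solution supplies the gradient. The choice $\tau=1$ gives the plug-in estimator. The choice $\tau=0$ gives the primal-dual estimator of Ben-Michael (2025) whenever the estimated radii are positive.

Given an estimator $\hat\theta$ of policy values, choose
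$$\hat\pi_1\in\arg\max_{\pi\in\Pi}\hat\theta(\pi),\qquad
\hat\pi_2\in\arg\max_{\pi\in\Pi}\Big\{\hat\theta(\pi)+2\hat\theta\Big(\frac{\hat\pi_1+\pi}2\Big)\Big\},\qquad
\hat\pi=\frac{\hat\pi_1+\hat\pi_2}2. \tag{3}$$
The policy $\hat\pi$ can be implemented by a fair coin flip between two members of $\Pi$.

**Convergence rate.** Define
$$\rho_n=\epsilon^{r+\alpha}+\epsilon^{2\vartheta}\Big(\frac\nu n\Big)^{1-\vartheta}+\epsilon^2\zeta^2,\qquad
\vartheta=\begin{cases}(2-r)/\alpha,&r+\alpha>2,\\1,&r+\alpha\le2.\end{cases}$$
Let $\ell_\epsilon=\log(2/\epsilon)$ if $r+\alpha=2$ and $r<2$, and let $\ell_\epsilon=1$ otherwise.

**Theorem 1.** Suppose that Assumptions 1–3 hold and $\epsilon\ge\sqrt{\nu/n}$. Take $\tau=\{\nu/(n\epsilon^2)\}^{1/\alpha}$ if $r+\alpha>2$, and $\tau=1$ otherwise. Then the learner (3) based on $\hat\theta^\tau$ satisfies
$$\mathrm{Reg}(\hat\pi)\lesssim\ell_\epsilon\,\rho_n .$$
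When $r=2$, the same bound holds with $\tau=0$.

To see where the threshold comes from, consider the individuals whose stability radius is about $t\ge\epsilon$. They have mass at most of order $t^\alpha$. Leaving their programs uncorrected costs about $t^{r-2}t^\alpha\epsilon^2$, while correcting them costs about $t^{r-2}\nu/n$. The threshold equates these costs, which gives the middle term of $\rho_n$. The term $\epsilon^{r+\alpha}$ comes from radii below $\epsilon$, where the first stage may select the wrong basis.

In problem (R+), the rate is $\nu/n+\epsilon^{2+\alpha}+\epsilon^2\zeta^2$, which improves every term of (1). Even with no margin condition, a first-stage error of order $n^{-1/4}$ gives excess regret of order $n^{-1/2}$.

### 3.2 Choosing the corrections from data

The threshold in Theorem 1 uses $\epsilon$ and $\alpha$. We can instead test whether a correction is needed at each scale.

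For $1\le j\le\lceil\log_2n\rceil$, define
$$S_j=\{x:2^{-j}<\gamma(\hat b(x))\le2^{1-j}\},\qquad \sigma_j=2^{j(2-r)}\,\frac{\nu+\log n}n .$$
For a pair $\pi,\pi'$, evaluate $h$ and $g$ at the actions $\pi(X),\pi'(X)$. Apply the correction on $S_j$ if and only if
$$\max_{\pi,\pi'\in\Pi}\Big\{\big|\mathbb P_n[\mathbb 1_{S_j}\langle\nabla h(\hat b),\hat\varphi\rangle]\big|-\tfrac1{40}\mathbb P_n[\mathbb 1_{S_j}g(\hat b)]\Big\}>3C_1\sigma_j . \tag{4}$$
Use the plug-in value everywhere else, and then apply (3).

**Theorem 2.** Suppose that Assumptions 1–3 hold and $\epsilon\ge\sqrt{\nu/n}$. Let $C_1$ be sufficiently large, depending only on the LP and the constants in Assumptions 1 and 3. Then this learner, which does not use $\epsilon,\zeta,\alpha$ or $M$, satisfies $\mathrm{Reg}(\hat\pi)\lesssim\rho_n\log^2n$.

## 4 Lower bounds

Fix one of the three problems in Section 2.2, and let $\mathcal X=[0,1]$. Define the minimax excess regret
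$$\mathfrak R_n=\sup_{\Pi,\hat b,\hat e}\ \inf_{\hat\pi}\ \sup_P\ \mathrm{Reg}(\hat\pi).$$
The outer supremum is over classes with $\log|\Pi|\le\nu$ and first stages as in Section 2.2. The inner supremum is over distributions that have $b(X)\in\mathcal Q_0$, have first-stage errors at most $\epsilon$ and $\zeta$, and satisfy Assumption 2. The learner may return any measurable policy.

**Theorem 3.** Consider (M), (R+), or (R0), with the exponent $r$ from Proposition 1. There is a constant $M_0$, depending only on the problem, such that for all $M\ge M_0$, $\alpha\ge0$, $\sqrt{\nu/n}\le\epsilon\le1$, and $0\le\zeta\le1$,
$$\rho_n\ \lesssim\ \mathfrak R_n\ \lesssim\ \ell_\epsilon\,\rho_n .$$
The lower bound holds even if $X$ is known to be uniform.

Thus the term $\epsilon^{1+\alpha}$ in (1) cannot be improved for the maximin criterion. For the regret criterion with positive utilities, it can be improved by exactly one power of $\epsilon$. When the lowest utility is zero, the rate depends on the planner's preferences. As $\lambda$ falls from $1$ to $0$, the exponent $r$ falls from $2$ to $1$.

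The next result shows what is lost by omitting either the coin flip or the selection of corrections.

**Proposition 2.** In the setting of Theorem 3, let $\zeta=0$.

(a) If the learner must return a member of $\Pi$, the minimax excess regret is at least of order $\sqrt{\nu/n}$.

(b) Let $k\ge1$, with $k/n$ below a sufficiently small constant. There is a partition of $\mathcal X$ into $k+1$ sets with the following property. On the convex class of all policies that are constant on each set, maximizing $\hat\theta^1$ has worst-case excess regret $\gtrsim\epsilon^2$. Maximizing $\hat\theta^0$ has worst-case excess regret $\gtrsim(k/n)^{(r+\alpha)/(2+\alpha)}$, even when $\hat b=b$.

Theorem 1 applies to the class in (b) after discretization. The objectives are Hölder continuous in $d$, so a grid with $\nu\lesssim k\log n$ loses at most $1/n$ in value. The same argument covers any class that is Lipschitz in $k$ bounded parameters.

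For fixed $k$, selective de-biasing is therefore polynomially better than both learners in (b) whenever
$$r<2<r+\alpha,\qquad \epsilon=n^{-a},\qquad \frac1{2+\alpha}<a<\frac12 .$$

## 5 Example: the utility function of the Medicaid study

The application in Ben-Michael (2025) uses the regret criterion, utilities $0,\dots,10$, and randomized assignment. For $0<\lambda<1$, this is problem (R0) with $\zeta=0$.

Take $\lambda=1/2$, so that $r=4/3$. Suppose that our assumptions hold with $\alpha=1$ and $\epsilon=n^{-2/5}$. For the policy classes in Proposition 2(b) with fixed $k$, we obtain the following comparison.

| Learner | Worst-case excess regret |
|---|---|
| De-bias every program | $\gtrsim n^{-7/9}$ |
| De-bias no program | $\gtrsim n^{-4/5}$ |
| De-bias selectively | $\lesssim n^{-13/15}(\log n)^{1/3}$ |

By Theorem 3, no learner improves on the exponent $13/15$ uniformly over policy classes of this complexity.

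## 6 Discussion

Inequality aversion makes the value of a lottery partially identified. It also creates a gain from mixing policies, which can offset estimation error. The minimax rate is determined by how much of this gain survives near degenerate programs, and the answer differs between maximin value and minimax regret.

Several questions remain. The number of outcome levels is fixed, and we have not studied how the constants or the cost of computing $\gamma$ grow with it. The lower bounds concern the hardest class of a given size, so particular classes may admit faster rates. Finally, zero utility with $\lambda\le0$ gives an unbounded objective, which our results do not cover.

## A Additional results and proofs

### A.1 Auxiliary lemmas

The first lemma is a standard consequence of parametric LP theory (Walkup and Wets, 1969; Billera and Sturmfels, 1992). Bases are formed after deleting redundant rows of $A$.

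**Lemma A.1.** There is a triangulation of $\mathcal Q$, depending only on $A$, such that $\theta(\cdot,d)$ is affine on every simplex for every $d$. Consequently,
$$\theta(b,d)=\sum_i\psi_i(b)\,\theta(b^{(i)},d), \tag{5}$$
where the $b^{(i)}$ are its finitely many vertices and the barycentric coordinates $\psi_i\ge0$ are piecewise affine and Lipschitz.

*Proof.* Cut $\mathcal Q$ by all hyperplanes $\{(A_B^{-1}b)_k=0\}$, for bases $B$ and $k\in B$. The set of primal-feasible bases is constant in the interior of each full-dimensional piece. Dual feasibility does not depend on $b$. A basis that is primal and dual feasible at one interior point is therefore optimal on the whole closed piece. Take a barycentric subdivision of the pieces. ∎

**Lemma A.2.** If $B$ is dual feasible at $(b,d)$ and has value below $\theta(b,d)$, then $\gamma(b)\lesssim\|[A_B^{-1}b]_-\|_\infty$.

*Proof.* Take the positive part of $A_B^{-1}b$, rescale it to sum to one, and apply $A$. This gives $b'\in\mathcal Q$ at which $B$ is optimal, with $\|b'-b\|\lesssim\|[A_B^{-1}b]_-\|_\infty$. The value of $B$ is an affine minorant of $\theta(\cdot,d)$ that touches it at $b'$. If $\|b'-b\|<\gamma(b)$, the two functions would agree on the whole stability ball. They would then agree at $b$, a contradiction. ∎

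For policies $\pi,\pi'$, write $\bar\pi=(\pi+\pi')/2$ and
$$G(\pi,\pi')=\theta_L(\bar\pi)-\tfrac12\theta_L(\pi)-\tfrac12\theta_L(\pi')\ge0 .$$

**Lemma A.3.** Let $\mathcal D=\hat\theta-\theta_L$. Suppose that
$$|\mathcal D(\bar\pi)-\mathcal D(\pi)|\le\tfrac15G(\pi,\pi')+\Delta\qquad\text{for all }\pi,\pi'\in\Pi .$$
Then the policy (3) satisfies $\max_\Pi\theta_L-\theta_L(\hat\pi)\le4\Delta$.

*Proof.* Define $\hat G$ like $G$, with $\hat\theta$ in place of $\theta_L$. Applying the hypothesis to both orders of a pair gives
$$\hat G\ge\tfrac45G-\Delta,\qquad |\mathcal D(\pi)-\mathcal D(\pi')|\le\tfrac25G(\pi,\pi')+2\Delta .$$
Let $\pi^*$ be optimal in $\Pi$. Use the subscripts $2$ and $*$ for the pairs $(\hat\pi_1,\hat\pi_2)$ and $(\hat\pi_1,\pi^*)$. The second step of (3) maximizes $\hat\theta(\pi)+\hat G(\hat\pi_1,\pi)$. Hence
$$\begin{aligned}
\hat\theta(\hat\pi)&=\tfrac12\hat\theta(\hat\pi_1)+\tfrac12\{\hat\theta(\hat\pi_2)+\hat G_2\}+\tfrac12\hat G_2\\
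&\ge\hat\theta(\pi^*)+\tfrac12(\hat G_*+\hat G_2)\ \ge\ \hat\theta(\pi^*)+\tfrac25(G_*+G_2)-\Delta .
\end{aligned}$$
Passing through $\hat\pi_1$ gives $|\mathcal D(\hat\pi)-\mathcal D(\pi^*)|\le\frac15G_2+\frac25G_*+3\Delta$. Combining the two inequalities proves the claim. ∎

For the next lemma, fix $\pi,\pi'$ and evaluate $h$ and $g$ at the actions $\pi(X),\pi'(X)$. Write $b=b(X)$ and $\hat b=\hat b(X)$, and put $\gamma=\gamma(b)$, $\hat\gamma=\gamma(\hat b)$, and $\hat g=g(\hat b)$. Define
$$\xi=\mathbb 1\{\hat\gamma>0\}\langle\nabla h(\hat b),\hat\varphi\rangle,\qquad \bar\xi=\mathbb E[\xi\mid X],\qquad \omega=\epsilon^2(\gamma\vee\epsilon)^{r-2},\qquad N=\mathbb 1\{\gamma\le3\epsilon\}.$$

**Lemma A.4.** Under Assumptions 1 and 3, the variables $h(\hat b)$, $\hat g$, and $\xi$ are uniformly bounded. For every $\kappa>0$,
$$h(\hat b)^2\le C\hat g,\qquad \xi^2\le C\hat\gamma^{\,r-2}\hat g\ \text{ on }\{\hat\gamma>0\},\qquad \hat g\le2g(b)+C\epsilon^rN, \tag{6}$$
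$$|h(\hat b)-h(b)|+|\bar\xi|\le\kappa\hat g+C_\kappa\omega, \tag{7}$$
$$|h(\hat b)+\bar\xi-h(b)|\le\kappa\hat g+C_\kappa(\epsilon^rN+\zeta^2\omega). \tag{8}$$

*Proof.* Boundedness follows from (5). The first two inequalities in (6) follow from Assumption 3 at $\hat b$.

Suppose that $N=0$. Then $h$ and $g$ are affine on a ball centered at $b$ with $\hat b$ in its interior, and $\hat\gamma\ge2\gamma/3$. Since $g(2b-\hat b)\ge0$, we have $\hat g\le2g(b)$. Assumption 3 gives $\epsilon\|\nabla h(\hat b)\|\le C\sqrt{\omega\hat g}$. By Assumption 1, the left sides of (7) and (8) are at most $C\sqrt{\omega\hat g}$ and $C\zeta\sqrt{\omega\hat g}$, respectively. Young's inequality gives both bounds.

Suppose that $N=1$, so that $\omega\asymp\epsilon^r$. The left sides of (7) and (8) are at most
$$C\epsilon\,\mathrm{Lip}(h)\le C\epsilon\hat g^{1-1/r}\le\kappa\hat g+C_\kappa\epsilon^r .$$
Finally, $g$ is the average of the increments for $(d,d')$ and $(d',d)$. Therefore $\hat g\le g(b)+C\epsilon g(b)^{1-1/r}\le2g(b)+C\epsilon^r$. ∎

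The last lemma supplies the hard instances. For two functions of the action, let
$$\mathrm{sep}(F,F')=\max F+\max F'-\max(F+F').$$
For every action, the losses under $F$ and $F'$ sum to at least $\mathrm{sep}(F,F')$. Write $F_b=\theta(b,\cdot)$.

**Lemma A.5.** In each of (M), (R+), and (R0), there are $c_0,t_0\in(0,1)$ such that the following hold for all $0<t\le t_0$ and $0<z\le1$.

(a) There are $b_-,b_+$ with midpoint $b_0$ such that $\|b_\pm-b_0\|\le t$ and
$$\mathrm{sep}\big(F_{b_0},\tfrac12F_{b_-}+\tfrac12F_{b_+}\big)\ge c_0t^r .$$

(b) There are $b_-,b_+$ such that
$$\|b_+-b_-\|\le\tfrac z2\min\{t,\gamma(b_-)\},\qquad \mathrm{sep}(F_{b_-},F_{b_+})\ge c_0z^2t^r .$$
In each arm, their outcome distributions have Kullback–Leibler divergence $O(z^2t^2)$ in both directions.

(c) For $t=t_0$, there are actions $d_\pm$ such that the points in (b) satisfy $\pm\{F_{b_\pm}(d_+)-F_{b_\pm}(d_-)\}\ge c_0z$.

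All these points have stability radius at least $c_0t$. Every point of $\mathcal Q$ within distance $t_0$ of one of them lies in $\mathcal Q_0$.

*Proof.* **Step 1: rescaling.** We will choose a base point $b_*$ whose neighborhood in $\mathcal Q$ lies in $\mathcal Q_0$. Let $T$ be the tangent cone of $\mathcal Q$ at $b_*$. The simplices of Lemma A.1 that contain $b_*$ divide $T$ into finitely many cones. For bounded $w\in T$ and small $t$, (5) gives
$$\theta(b_*+tw,d)=\theta(b_*,d)+t\Psi(w,d),\qquad \Psi(w,d)=\sum_i\dot\psi_i(w)\,\theta(b^{(i)},d).$$
Each directional derivative $\dot\psi_i$ is continuous on $T$ and linear on each cone.

Call $w\in T$ *generic* if it avoids the finitely many hyperplanes spanned by facets of the full-dimensional cones. Then $\gamma(b_*+tw')\gtrsim t$ for all $w'$ near $w$ and all small $t$.

For an action $d_*$ and a scale $s_t$, set
$$H_t(w,y)=t^{-r}\{\theta(b_*+tw,d_*+s_ty)-\theta(b_*+tw,d_*)\}.$$
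In each problem we find a limit $H$ such that $H_t(w,\cdot)-H(w,\cdot)\to0$ in $C^2$ on compact sets. At the points $w$ that we use, $H(w,\cdot)$ has a negative second derivative and attains its maximum. We establish two properties.

- **(P1)** There are generic $w_\pm$, with generic midpoint $w_0$, such that $H(w_0,\cdot)$ and $\frac12H(w_-,\cdot)+\frac12H(w_+,\cdot)$ have different maximizers.
- **(P2)** There are a generic $w$ and a direction $v$, supported on the positive coordinates of $b_*$, such that $H(w,\cdot)$ has an interior maximizer $y_0$ and $\partial_y\partial_vH(w,y_0)\ne0$.

**Step 2: problem (M).** Let both arms of $b_*$ be uniform, and take $d_*=0$ and $s_t=1$. Since $W$ is concave, $c_{ij}(d)$ is submodular in $(i,j)$. A submodular transport cost is minimized by the comonotone coupling (Hoffman, 1963).

Let $tf_j(w)$ be the treated distribution function minus the control distribution function at level $j$, evaluated at $b_*+tw$. For small $t$, the only off-diagonal entries of the comonotone coupling are $p_{j,j+1}=t[f_j]_-$ and $p_{j+1,j}=t[f_j]_+$. Hence $H_t=H$, where
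$$H(w,y)=\sum_{j<L}\big\{[f_j]_-\,U_j(y)+[f_j]_+\,V_j(y)\big\},$$
$$U_j(y)=W((1-y)u_j+yu_{j+1})-W(u_j),\qquad V_j(y)=U_j(1-y)-U_j(1).$$
The functions $U_j$ are increasing, the functions $V_j$ are decreasing, and all have negative second derivatives on $(0,1)$.

Take $f_j>0$ for $j\ge2$. Since $L\ge3$, we can choose $f_1<0$ so that the maximizer is $1/3$. A direction that changes only $f_1$ has the nonzero mixed derivative required in (P2).

Now change $f_1$ by $\pm2|f_1|$ and average the two resulting functions. This adds $\frac12|f_1|(U_1+V_1)$ to $H$. The added function has positive derivative at $1/3$, so the maximizer moves, as required in (P1). Both conclusions persist under a small perturbation that makes the points generic.

**Step 3: the regret problems.** Use two levels, called low and high. They are levels 1 and 2 in (R+), and levels 2 and 3 in (R0). Put
$$q(d)=W(u_{\rm hi})-W((1-d)u_{\rm hi}+du_{\rm lo}).$$
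This function is analytic on $[0,1]$, with $q'>0$ and $q''>0$.

Let $b_*$ put control probabilities $(p_*,1-p_*)$ and treated probabilities $(1-p_*,p_*)$ on (low, high). The least favorable coupling is entirely off-diagonal, so
$$\theta(b_*,d)=-p_*q(1-d)-(1-p_*)q(d).$$
Given $d_*$, choose $p_*=q'(d_*)/\{q'(d_*)+q'(1-d_*)\}$. Then $\theta(b_*,\cdot)$ has derivative zero at $d_*$, and second derivative $-2\kappa_0<0$ there. Let $v$ move one unit of control mass from high to low.

*Problem (R+).* Each $\theta(b^{(i)},\cdot)$ is a minimum of finitely many analytic functions, so it is analytic outside a finite set. Choose $d_*\in(0,1)\setminus\{1/2\}$ outside these sets, and take $s_t=t$. Taylor expansion gives
$$H(w,y)=-\kappa_0y^2+a(w)y,\qquad a(w)=\partial_d\Psi(w,d_*).$$
Maximizing the two off-diagonal entries gives $\Psi(xv,d)=[x]_+q(d)+[x]_-q(1-d)$ for real $x$. Thus
$$a(xv)=[x]_+q'(d_*)-[x]_-q'(1-d_*).$$
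This is not affine in $x$, because $d_*\ne1/2$.

*Problem (R0).* Take $d_*=0$ and $s_t=t^{1/(2-\lambda)}$, so that $s_t^2=ts_t^\lambda=t^r$. Near $d=0$, the value of any fixed coupling is a multiple of $d^\lambda$ plus an analytic function. The difference of two such functions either vanishes or has constant sign for small $d>0$. Each $\theta(b^{(i)},d)$ therefore has this form near zero. So does $\Psi(w,d)$, and we denote its coefficient of $d^\lambda$ by $a(w)$.

The analytic part of $\Psi$ contributes $O(s_t^{1-\lambda})$ to $H_t$. Hence
$$H(w,y)=-\kappa_0y^2+a(w)y^\lambda,\qquad y\ge0 .$$
Let $w^\circ$ move one unit of control mass from level 2 to level 1. At $b_*+t(w^\circ+xv)$, the distributions on the first three levels are
$$\mu_0=(t,\ p_*-t+tx,\ 1-p_*-tx),\qquad \mu_1=(0,\ 1-p_*,\ p_*).$$
For control levels 1, 2, and 3, the extra regret from pairing with treated level 3 in place of level 2 is, respectively,
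$$q(1)(1-d^\lambda),\qquad q(1-d),\qquad -q(d).$$
For small $d>0$ the second is largest and the third is smallest. The least favorable coupling therefore fills treated level 3 from control levels 2, 1, 3, in that order. This gives $p_{13}=t\min\{1,[1-x]_+\}$ and $p_{12}=t-p_{13}$. It follows that
$$a(w^\circ+xv)=\frac{u_2^\lambda+(u_3^\lambda-u_2^\lambda)\min\{1,[1-x]_+\}}\lambda ,$$
which is positive and not affine in $x$.

In both problems, we have found a segment parallel to $v$ whose midpoint value of $a$ differs from the average of the endpoint values. Since $a$ is continuous, we can translate the segment slightly so that these three points are generic, keeping $a>0$ in (R0). The maximizer of $H$ is interior and strictly increasing in $a$, which gives (P1).

The translated segment has only finitely many non-generic points, and $a$ is not constant on it. Thus $\partial_va\ne0$ at some generic point, which gives (P2).

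**Step 4: conclusion.** All the functions involved are concave in $y$. Their maxima and maximizers therefore converge to those of their limits.

By (P1), the separation of the two limiting functions is positive. The points $b_*+tw_0$ and $b_*+tw_\pm$ then give (a), after rescaling $t$ by a constant.

For (b), take $w$ and $v$ from (P2). For small $|x|$,
$$H_t(w+xv,y)=J_t(y)+xK_t(y),\qquad J_t=H_t(w,\cdot),$$
for a function $K_t$. Let $y_t$ maximize $J_t$. On a fixed neighborhood of $y_0$, for all small $t$, we have $-C\le J_t''<0$, and $K_t'$ is bounded away from zero. Reversing $v$ if necessary, assume $K_t'\ge c>0$.

For small $x,s>0$, evaluating at $y_t\pm s$ gives
$$\mathrm{sep}(J_t+xK_t,\ J_t-xK_t)\ge-Cs^2+2cxs .$$
Taking $s=cx/C$ makes the right side of order $x^2$.

Set $b_\pm=b_*+t(w\pm c'zv)$ for a small constant $c'$. This gives the separation, distance, and radius bounds in (b). The direction $v$ changes only probabilities that are bounded away from zero, which gives the divergence bound.

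For (c), fix $t=t_0$. Choose $y_-<y_t<y_+$ in the same neighborhood with $J_t(y_-)=J_t(y_+)$. Since $K_t(y_+)>K_t(y_-)$, the actions $d_\pm=d_*+s_ty_\pm$ have the required property.

All the points are within $O(t_0)$ of $b_*$, so the last claim of the lemma holds for small $t_0$. ∎

### A.2 Proofs of results in the main text

**Proof of Proposition 1.** Assume $d\ne d'$, since otherwise $h=g=0$. Put
$$x_k=c_k(\bar d)-c_k(d),\qquad x_k'=c_k(\bar d)-c_k(d'),\qquad y_k=\tfrac12(x_k+x_k')\ge0,$$
and let $\bar x=\max_k(|x_k|\vee|x_k'|)$. Then $|h|\le\bar x$ and $g\le\bar x$. By (5), $\mathrm{Lip}(h)\lesssim\bar x$.

Let $p$ be optimal at $(b,\bar d)$. It is feasible at $d$ and $d'$, so $h\ge\langle p,x\rangle$ and $2g-h\ge\langle p,x'\rangle$. Therefore
$$g\ge\langle p,y\rangle,\qquad |h|\le|\langle p,x\rangle|+2g . \tag{9}$$

Suppose that, for some $\beta,\iota\ge0$,
$$x_k^2\lesssim\beta y_k+\iota\ \text{ for all }k,\qquad \bar x\lesssim\beta . \tag{10}$$
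Then (9) and Jensen's inequality give $h^2\lesssim\beta g+\iota$ throughout $\mathcal Q$. The barycentric coordinates are nonnegative and Lipschitz, so
$$|\psi_i(b')-\psi_i(b)|^2\lesssim\|b'-b\|\,\{\psi_i(b')+\psi_i(b)\}.$$
Applying (5) to both $h$ and $g$, we obtain
$$|h(b')-h(b)|^2\lesssim\beta\|b'-b\|\{g(b')+g(b)\}+\iota\|b'-b\|^2 .$$
Choose $b'$ at distance $\gamma(b)$ from $b$ in the direction of $\nabla h(b)$. Since $g$ is affine and nonnegative on the stability ball, $g(b')\le2g(b)$. Thus
$$h(b)^2\lesssim\beta g(b)+\iota,\qquad \|\nabla h(b)\|^2\lesssim\beta g(b)/\gamma(b)+\iota . \tag{11}$$
Under (2), condition (10) holds with $\beta=1$ and $\iota=0$. This proves the first claim.

For the power-law objectives, let $\delta=|d-\bar d|$ and $s=\min\{\bar d,1-\bar d\}$, so that $\delta\le s$. Diagonal coordinates of $c$ are constant. Off-diagonal coordinates are strongly concave, so they have $y_k\gtrsim\delta^2$. If $u_1>0$, then $\bar x\lesssim\delta$.

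If $u_1=0$, the non-Lipschitz coordinates are positive multiples of $d^\lambda$ or $(1-d)^\lambda$, plus constants. For $0<\lambda<1$,
$$|\bar d^\lambda-d^\lambda|\le\bar d^{\lambda-1}\delta,\qquad \bar d^\lambda-\tfrac12d^\lambda-\tfrac12d'^\lambda\ge\tfrac12\lambda(1-\lambda)\bar d^{\lambda-2}\delta^2 .$$
The first inequality uses $|u^\lambda-1|\le|u-1|$, and the second uses the binomial series. Considering $\bar d\le1/2$ and $\bar d>1/2$ separately gives
$$x_k^2\lesssim s^\lambda y_k+\delta^2,\qquad \bar x\lesssim s^{\lambda-1}\delta\le\delta^\lambda\le s^\lambda . \tag{12}$$
Whether or not $u_1=0$, condition (2) follows. This settles (M), and it gives part 1 of Assumption 3 in the regret problems.

In the regret problems, $c_{ii}=0$ and $c_{ij}(\bar d)<0$ for $i\ne j$. An optimal $p$ cannot put mass on two diagonal cells, because exchanging their partners would lower the objective. For $b\in\mathcal Q_0$, a single diagonal cell has mass at most $1-\delta_0$. By (9), $g(b)\gtrsim\delta^2$.

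In (R+), this gives $\mathrm{Lip}(h)\lesssim g(b)^{1/2}$, which proves parts 2 and 3 with $r=2$.

In (R0), (12) gives $\mathrm{Lip}(h)\lesssim g(b)^{\lambda/2}$. This is part 3 with $r=2/(2-\lambda)$. Combining (11) and (12) also gives
$$\|\nabla h(b)\|^2\lesssim\min\{1+s^\lambda/\gamma(b),\ s^{2\lambda-2}\}\,g(b).$$
Use the first entry when $s^{2-\lambda}\le\gamma(b)$ and the second otherwise. In either case it is $O(\gamma(b)^{r-2})$, which proves part 2. ∎

**Proof of Theorem 1.** Use the notation of Lemma A.4, and put $\Omega(s)=\mathbb E[\omega\mathbb 1\{\gamma\le s\}]$. For a pair $\pi,\pi'$,
$$\hat\theta^\tau(\bar\pi)-\hat\theta^\tau(\pi)=\mathbb P_nZ,\qquad Z=h(\hat b)+\mathbb 1\{\hat\gamma>\tau\}\xi .$$
The variable $Z$ is bounded, and $\mathbb EZ^2\lesssim\tau^{r-2}\mathbb E\hat g$ by (6). Apply Bernstein's inequality with a union bound over pairs. With probability at least $1-2e^{-x}$, every pair satisfies
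$$|\mathbb P_nZ-\mathbb EZ|\le\kappa\,\mathbb E\hat g+C_\kappa\tau^{r-2}(\nu+x)/n .$$

Use (8) on $\{\hat\gamma>\tau\}$. On the complement we have $\gamma\le\tau+\epsilon$, and we use (7). Since $\mathbb EN\lesssim\epsilon^\alpha$,
$$|\mathbb EZ-\mathbb Eh(b)|\le\kappa\,\mathbb E\hat g+C_\kappa\{\epsilon^{r+\alpha}+\Omega(\tau+\epsilon)+\zeta^2\Omega(1)\}.$$
Also $\mathbb E\hat g\le2G(\pi,\pi')+C\epsilon^{r+\alpha}$ by (6). Take $\kappa=1/20$, apply Lemma A.3, and integrate over $x$. This gives
$$\mathrm{Reg}(\hat\pi)\lesssim\tau^{r-2}\frac\nu n+\epsilon^{r+\alpha}+\Omega(\tau+\epsilon)+\zeta^2\Omega(1). \tag{13}$$

For $s\ge\epsilon$, split $\{\gamma\le s\}$ into $\{\gamma\le\epsilon\}$ and dyadic shells. Assumption 2 yields
$$\Omega(s)\lesssim\epsilon^{r+\alpha}\sum_{j\ge0:\,2^j\epsilon\le s}2^{j(r+\alpha-2)} . \tag{14}$$

If $r+\alpha>2$, then $\Omega(s)\lesssim\epsilon^2s^{r+\alpha-2}$. With $\tau^\alpha=\nu/(n\epsilon^2)$,
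$$\tau^{r-2}\nu/n=\epsilon^2\tau^{r+\alpha-2}=\epsilon^{2\vartheta}(\nu/n)^{1-\vartheta},$$
so the right side of (13) is $O(\rho_n)$.

If $r+\alpha\le2$, then $\Omega(s)\lesssim\ell_\epsilon\epsilon^{r+\alpha}$ for $s\le2$. This follows from (14) when $r<2$, and from $\omega=\epsilon^2$ when $r=2$. Since $\nu/n\le\epsilon^2\le\epsilon^{r+\alpha}$, taking $\tau=1$ gives the claim.

When $r=2$, the factor $\tau^{r-2}$ is absent throughout, so the argument also covers $\tau=0$. ∎

**Proof of Theorem 2.** Let $\kappa=1/40$. For a pair of policies, put
$$U_j=\mathbb P_n[\mathbb 1_{S_j}\xi],\quad \bar U_j=\mathbb EU_j,\quad \hat\Gamma_j=\mathbb P_n[\mathbb 1_{S_j}\hat g],\quad \Gamma_j=\mathbb E\hat\Gamma_j,\quad \Omega_j=\mathbb E[\mathbb 1_{S_j}\omega].$$
By (6) and Bernstein's inequality, for large $C_1$ the following hold for all pairs and all $j$, with probability at least $1-1/n$:
$$|U_j-\bar U_j|\le\tfrac\kappa4\Gamma_j+C_1\sigma_j,\qquad |\hat\Gamma_j-\Gamma_j|\le\tfrac12\Gamma_j+C_1\sigma_j,$$
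$$|\mathbb P_nh(\hat b)-\mathbb Eh(\hat b)|\le\kappa\,\mathbb E\hat g+C_1(\nu+\log n)/n .$$
Work on this event. By (7), we also have $|\bar U_j|\le\frac\kappa4\Gamma_j+C\Omega_j$.

These inequalities bound the left side of (4) by $C\Omega_j+2C_1\sigma_j$. So if $S_j$ is selected, then $\sigma_j\lesssim\Omega_j$. If $S_j$ is not selected, they give $|\bar U_j|\le2\kappa\Gamma_j+5C_1\sigma_j$ for every pair. In either case, the correction that is used, $U_j$ or $0$, differs from $\bar U_j$ by at most
$$2\kappa\Gamma_j+C\min\{\sigma_j,\Omega_j\}.$$

Apply (8) on $\bigcup_jS_j$. On the complement, $\hat\gamma\le1/n\le\epsilon$, so $N=1$ and (7) applies with $\omega\le\epsilon^r$. The multiples of $\mathbb E\hat g$ in all these bounds sum to at most
$$4\kappa\,\mathbb E\hat g\le\tfrac15G(\pi,\pi')+C\epsilon^{r+\alpha}.$$
Regret is bounded on the exceptional event, so Lemma A.3 gives
$$\mathrm{Reg}(\hat\pi)\lesssim\frac{\nu+\log n}n+\epsilon^{r+\alpha}+\zeta^2\Omega(1)+\sum_j\min\{\sigma_j,\Omega_j\}.$$

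Let $\tau>0$ be the threshold in Theorem 1. Use $\sigma_j$ when $2^{-j}\ge\tau$ and $\Omega_j$ otherwise. The sum is then at most a constant times $\tau^{r-2}(\nu/n)\log^2n+\Omega(2\tau+\epsilon)$. The result follows from (14) and $\ell_\epsilon\lesssim\log n$. ∎

**Proof of Theorem 3.** The upper bound follows from Proposition 1 and Theorem 1.

For the lower bound, let $X$ be uniform and $\hat e=1/2$. Each construction uses an interval $S$ of length $m$. Outside $S$, both $b$ and $\hat b$ equal a fixed point of $\mathcal Q_0$ with radius at least $c_0t_0$. Every policy in $\Pi$ takes an optimal action there, so no learner can gain outside $S$.

Set $M_0=2/(c_0t_0)$. Assumption 2 then holds whenever, for some $s\le1$, we have $m\le s^\alpha$ and all radii on $S$ are at least $c_0t_0s/2$. Each construction below has this property.

*A mixture bound.* Let $K_0,K_-,K_+$ be laws of $(D,Y)$ with $K_0=(K_-+K_+)/2$. Let $F_0$ be the LP value under $K_0$, as a function of the action. Let $F_1$ be the average of the corresponding functions under $K_-$ and $K_+$. Take $\Pi$ to consist of two policies that maximize $F_0$ and $F_1$, respectively, on $S$.

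Under the null, the conditional law on $S$ is $K_0$. Under the alternative, divide $S$ into $J$ equal cells and assign $K_-$ or $K_+$ to each by an independent fair sign. The two sample laws agree on the event that no cell contains two observations. Their total variation distance is therefore at most $n^2/J$.

Given the data, the signs of the unoccupied cells remain fair. Under the alternative, the learner's expected value on $S$ is thus $\mathbb E\int_SF_1(\hat\pi(x))\,dx+O(n/J)$. The regret under the null and the average regret under the alternative sum to at least $m\,\mathrm{sep}(F_0,F_1)-O(n^2/J)$. Letting $J\to\infty$ gives
$$\mathfrak R_n\ge\tfrac12m\,\mathrm{sep}(F_0,F_1), \tag{15}$$
provided that all these distributions belong to the model.

*The first term.* Use Lemma A.5(a) with $t=t_0\epsilon$, and let $m=\epsilon^\alpha$. Take $\hat b=b_0$ on $S$, and let all propensity scores be $1/2$. Then (15) gives $\mathfrak R_n\gtrsim\epsilon^{r+\alpha}$. When $r+\alpha\le2$ this term dominates $\rho_n$, and the proof is complete. Assume from now on that $r+\alpha>2$.

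*The third term.* Suppose that $\zeta>0$. Use Lemma A.5(b) with $t=t_0$ and $z=\epsilon\zeta/2$. Let $m=1$ and $\hat b=b_-$, and write $b_+-b_-=(\Delta_0,\Delta_1)$ by arm.

Let $K_0$ have propensity score $1/2$ and constraint vector $b_+$. Let $K_\pm$ have propensity score $1/2\pm\zeta/4$ and constraint vector
$$b_-\pm\frac2\zeta(-\Delta_0,\Delta_1).$$
Multiplying out the probabilities of $(D,Y)$ shows that $K_0=(K_-+K_+)/2$. The two displayed vectors are within $\epsilon\min\{t_0,\gamma(b_-)\}/2$ of $b_-$. They therefore satisfy the model constraints and lie in the stability ball of $b_-$, so $F_1=F_{b_-}$. Now (15) gives $\mathfrak R_n\gtrsim\epsilon^2\zeta^2$.

*The middle term.* Put $m=\nu/(n\epsilon^2)\le1$, so that this term equals $\epsilon^2m^{1-\vartheta}$. If $m<\epsilon^\alpha$, it is at most $\epsilon^{r+\alpha}$ and there is nothing to prove.

Otherwise, use Lemma A.5(b) with
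$$t=t_0m^{1/\alpha},\qquad z=\epsilon m^{-1/\alpha}\le1 .$$
Take $\hat b=b_-$ on $S$, and let the propensity score be $1/2$. Divide $S$ into $k=\lfloor\nu/\log2\rfloor$ equal cells, and assign $b_-$ or $b_+$ to each. Let $\Pi$ contain a pointwise optimal policy for each of the $2^k$ assignments.

Changing one cell changes the sample law by a Kullback–Leibler divergence of at most
$$Cn(m/k)z^2t^2\lesssim nm\epsilon^2/k\lesssim1 .$$
By the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, the two laws have overlap bounded away from zero. For any output, the losses on that cell under the two laws sum to at least $(m/k)c_0z^2t^r$. Averaging over assignments and summing over cells gives
$$\mathfrak R_n\gtrsim mz^2t^r\asymp\epsilon^2m^{1-(2-r)/\alpha}=\epsilon^{2\vartheta}(\nu/n)^{1-\vartheta}.$$
Together, the three bounds give $\mathfrak R_n\gtrsim\rho_n$. ∎

**Proof of Proposition 2.** (a) Repeat the last construction with $m=1$, $t=t_0$, and $z=\sqrt{\nu/n}\le\epsilon$. Let $\Pi$ consist of all assignments of the actions $d_\pm$ from Lemma A.5(c) to the cells. The divergence between neighboring laws is again bounded. For an output in $\Pi$, the regret on each cell is nonnegative, and a wrong action costs at least $c_0z/k$. The same averaging gives a lower bound of order $z$.

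(b) For the plug-in learner, use Lemma A.5(b) with $t=t_0$ and $z=\epsilon$. Take $b\equiv b_-$ and $\hat b\equiv b_+$. On every cell that contains an observation, the learner maximizes $F_{b_+}$. Its loss under $F_{b_-}$ is then at least $\mathrm{sep}(F_{b_-},F_{b_+})\gtrsim\epsilon^2$. For any partition into $k+1$ cells, the empty cells have expected mass at most $(k+1)/n$. This proves the first claim.

For the fully de-biased learner, let $s=(C_*k/n)^{1/(2+\alpha)}$, with a large constant $C_*$ chosen below. We have $s<1$ when $k/n$ is small. Use Lemma A.5(b) with $t=t_0s$ and $z=1$.

Let $S$ have length $s^\alpha$. The partition consists of $k$ equal cells of $S$ and the complement of $S$. Set $b=\hat b=b_-$ on $S$, treat the complement as before, and let the propensity score be $1/2$.

Fix a cell of $S$. It has $C_*s^{-2}$ observations in expectation. Let $\tilde b$ be $b_-$ plus the cell average of $\hat\varphi$. Whenever $\tilde b$ lies in the stability ball of $b_-$, the learner's action on this cell maximizes $F_{\tilde b}$.

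For a small constant $\delta\le c_0/2$, let $\mathcal E$ be the event that the cell is nonempty and $\|\tilde b-b_+\|\le\delta t$. On $\mathcal E$, the point $\tilde b$ lies in that ball.

Let $P_-$ be the actual sample law. Let $P_+$ be the law obtained by changing the truth on this cell to $b_+$. Chebyshev's inequality gives $P_+(\mathcal E)\ge1/2$ if $C_*$ is large enough, depending on $\delta$. Moreover,
$$P_+(\mathcal E)\log\frac1{P_-(\mathcal E)}-\log2\le\mathrm{KL}(P_+\|P_-)\lesssim C_* .$$
Hence $P_-(\mathcal E)$ is bounded away from zero.

On $\mathcal E$, let $d'$ be the learner's action and let $d$ maximize $F_{b_+}$. Put $R=F_{b_+}(d)-F_{b_+}(d')$. For this pair of actions, $g(b_+)\le R/2$. Since $F_{\tilde b}(d)\le F_{\tilde b}(d')$, part 3 of Assumption 3, applied to both orders of the pair, gives
$$R\le C\delta t\,R^{1-1/r}.$$
Thus $R\le(C\delta t)^r$, which is at most $c_0t^r/2$ for small $\delta$. By the separation in Lemma A.5(b), the loss of $d'$ under the true function $F_{b_-}$ is at least $c_0t^r/2$.

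The class contains a pointwise optimal policy, so all cell losses are nonnegative. Summing over cells gives excess regret of order at least
$$s^\alpha t^r\asymp(k/n)^{(r+\alpha)/(2+\alpha)} .\qquad∎$$
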